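# Streaming Submodular Maximization under an Intersection of Set Systems: Separate versus Common Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The intersection of a $k_1$-set system, …, and a $k_m$-set system is a $(k_1+\dots+k_m)$-set system. This is how the streaming algorithm of Haba, Kazemi, Feldman and Karbasi handles combined constraints. We determine how much is lost by merging constraints in this way. Fix integers $k_j\ge2$, and allow one pass in adversarial order with memory nearly linear in a given bound on the solution size. The best approximation ratio for non-negative submodular maximization is then $\Theta(\sum_j k_j^2)$ if each system has its own independence oracle, and $\Theta((\sum_j k_j)^2)$ if there is only a common oracle for the intersection. In particular, the two ratios are $\Theta(m)$ and $\Theta(m^2)$ for $m$ two-set systems. A nearly quadratic gap persists arbitrarily close to matroids. For $m$ many $(1+\varepsilon)$-set systems, separate oracles allow ratio $O(m)$, while the best ratio with a common oracle is $m+\varepsilon m^2$ up to a factor of $O(\log m)$. Our lower bounds show that $\Omega(n)$ bits are needed for streams of length $n$, even for linear objectives and solutions of bounded size.

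## 1 Introduction

Submodular functions model objectives with diminishing returns. Formally, $f\colon 2^{\mathcal N}\to\mathbb R_{\ge0}$ is **submodular** if
$$f(A\cup\{u\})-f(A)\ \ge\ f(B\cup\{u\})-f(B)$$
whenever $A\subseteq B\subseteq\mathcal N$ and $u\notin B$. Applications usually impose several requirements on a solution at once. We therefore study the problem
$$\mathrm{OPT}=\max\{f(S)\mid S\in\mathcal I_1\cap\dots\cap\mathcal I_m\},$$
where each $\mathcal M_j=(\mathcal N,\mathcal I_j)$ is a $k_j$-set system. Throughout, we write
$$K=\sum_j k_j,\qquad Q=\sum_j k_j^2 .$$

Haba, Kazemi, Feldman and Karbasi [14] gave a streaming $O(k^2\log k)$-approximation for a single $k$-set system. To run it under a planarity constraint together with a knapsack, they proved that the intersection of a $k_1$-set system and a $k_2$-set system is a $(k_1+k_2)$-set system. Their ratio for our problem is thus $O(K^2\log K)$. Offline guarantees are linear in $k$, so merging adds up the losses of the individual systems. A quadratic guarantee also introduces all the cross terms $k_ik_j$. For matroids these terms are avoidable: the intersection of $m$ matroids admits a streaming $O(m)$-approximation [4, 5]. Are they avoidable in general?

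In this paper, we show that the answer depends on whether the algorithm can test each constraint on its own. We call this having *separate oracles*. A *common oracle* reports only whether all the constraints hold. The table gives the best ratio of a single-pass algorithm in each case.

| Constraint | Separate oracles | Common oracle |
|---|---|---|
| $k_j$-set systems, integers $k_j\ge2$ | $\Theta(Q)$ | $\Theta(K^2)$ |
| $m$ two-set systems | $\Theta(m)$ | $\Theta(m^2)$ |
| $m\ge 2$ many $(1+\varepsilon)$-set systems, $0<\varepsilon\le1$ | $O(m)$ | $\Omega(m+\varepsilon m^2/\log m)$ and $O((m+\varepsilon m^2)\log m)$ |

The lower bounds are Theorems 9, 12 and 13, and the upper bounds are Theorems 17 and 18.

The algorithm of [14] uses only the common oracle. Among such algorithms, its guarantee can be improved by no more than a logarithmic factor, even if the constraint is promised to be an intersection of two-set systems. With separate oracles it can be improved by a factor of order $m\log m$ on that class, and no further. The last row shows that matroids are exceptional. A common oracle allows ratio $O(m\log m)$ for $m$ matroids [14], but any fixed relaxation $\varepsilon>0$ of the matroid condition raises the ratio to nearly $m^2$.

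The lower bounds come from one framework. Every element of the optimal solution arrives among many look-alikes. Later, a few heavy elements switch on a restriction that affects only the look-alikes. Each system can tolerate this restriction, but the intersection cannot. The matching algorithm keeps a stack of independent sets for each system. It stores an element when, on average over the systems, the element fits low in the stacks.

We treat $m$, the $k_j$ and $\varepsilon$ as fixed while the stream length $n$ grows. Our algorithms receive a bound $\rho$ on the size of feasible sets and use $\mathrm{poly}(K)\cdot\rho\cdot\mathrm{polylog}\,\rho$ words. In our hard instances, $\rho$ is a large constant depending on the fixed parameters. The constants in the approximation ratios are absolute.

**Paper Structure.** Section 2 defines the model and states the results we borrow. Section 3 develops the lower bound framework, and Section 4 applies it three times. Section 5 contains the upper bounds.

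### 1.1 Related Work

For linear objectives, the algorithm of Crouch and Stubbs [7] gives ratio $(1+o(1))k^2$ on a $k$-set system, and Feldman and Haba [9] obtained $O(k\log k)$ on $k$-extendible systems. Cui et al. [8] studied a $k$-set system combined with knapsacks. Buchbinder, Feldman, Liu and Sarkar [3] and Aggarwal [1] studied random arrival orders. Section 6 of [3] also proves adversarial-order hardness for a single set system, using layers of hidden elements. We claim no novelty for the case $m=1$ of our results. A bound for a single system does not settle our problem, since its hard instances need not be intersections of systems with small parameters.

The closest work on intersections is by Feldman, Norouzi-Fard, Svensson and Zenklusen [11], who compared the two kinds of oracles for $m$ matroids. With a common oracle, they proved that a ratio below $m$ needs memory linear in $n$. We use their matroids in Section 4.2. With separate oracles, they showed that ratio $o(m/\log m)$ needs memory superpolynomial in $m$, while a ratio close to $2$ is possible with memory independent of $n$. By Theorem 9, this last result does not extend to two-set systems. We know of no earlier lower bound superlinear in $m$ for $m$ systems with bounded parameters, and of no earlier $O(m)$-approximation for $m$ two-set systems.

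Our algorithm follows the local ratio approach of Paz and Schwartzman [15]. Its heights play the role of the per-matroid weights of Garg, Jordan and Svensson [12]. Its last step, which samples and then resolves conflicts in each system, uses the idea of contention resolution [6, 13].

## 2 Preliminaries and Notation

We write $A+u=A\cup\{u\}$, $f(u\mid A)=f(A+u)-f(A)$ and $[r]=\{1,\dots,r\}$. An *independence system* is a non-empty family of sets, called *independent*, that is closed under taking subsets. A *base* of $E$ is a maximal independent subset of $E$. For real $k\ge1$, the system is a *$k$-set system* if $|A|\le k|B|$ whenever $B$ is a base of a set $E$ and $A\subseteq E$ is independent. Matroids are the $1$-set systems. We call a set *feasible* if it is independent in all of $\mathcal M_1,\dots,\mathcal M_m$.

A set $B$ *blocks* $u\notin B$ if $B+u$ is not independent. The *unweighted greedy algorithm* scans elements and keeps each one that is not blocked by those already kept.

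**Observation 1.** *If $A$ and $B$ are independent in a $k$-set system, then $B$ blocks at most $k|B|-|A\cap B|$ elements of $A$.*

*Proof.* Let $A'$ be the set of blocked elements. Then $B$ is a base of $B\cup A'$, which contains the independent set $A'\cup(A\cap B)$. ∎

Summing over the systems recovers the fact that the feasible sets form a $K$-set system.

An algorithm has *ratio* $\alpha$ if it outputs a feasible set $S$ of stream elements with $\mathbb E[f(S)]\ge\mathrm{OPT}/\alpha$. Our algorithms query the oracles only on stored elements, and we count an element or a number as one word.

Our lower bounds allow more. The algorithm knows a universe of possible elements, their weights, and a division of the universe into ordered *blocks*. The stream is a subset of the universe, presented block by block. The algorithm may query any subset of the blocks up to and including the current one, whether or not its elements are stored. Computation and random bits are free. Only the state kept between consecutive elements is limited, to $s$ bits.

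**Definition 2.** A ratio $\alpha$ is *hard* for a class of constraints and a kind of oracle if every single-pass randomized algorithm with ratio $\alpha$ needs $s=\Omega(n)$, even for linear objectives with positive weights and feasible sets of size $O(1)$. These two implicit constants may depend on $\alpha$ and on the parameters of the class.

For non-monotone objectives we use the reduction of [14]. A streaming algorithm is an *$(\alpha,\gamma)$-approximation* if it returns sets $S\subseteq A$, with $S$ feasible, such that
$$\mathbb E[f(A\cup O)]\le\alpha\,\mathbb E[f(S)]+\gamma$$
for every feasible subset $O$ of its input.

**Theorem 3** ([14, Section 3], with four copies). *Run four copies of an $(\alpha,\gamma)$-approximation, feeding each copy the elements left out of the set $A$ of the previous copy. Apply an offline $\beta$-approximation to each set $A$. The best solution found has expected value at least $(3\,\mathrm{OPT}-4\gamma)/(4\alpha+6\beta)$.*

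We take $\beta=K+O(\sqrt K)$, which is achieved in polynomial time and linear space with the common oracle [10].

## 3 A Framework for Lower Bounds on Intersections

Our instances have many levels, and all levels contribute equally to the optimum. Later levels have fewer and heavier elements. A solution that touches a later level becomes subject to a quota on all earlier levels. It escapes the quota only on its last level, which matters little when there are many levels.

**The universe and the stream.** Let $U,c,L,R,\Lambda$ and $1/\delta$ be positive integers with $\Lambda\ge2$, and set $n_i=\Lambda^{L-i}$. An element is a tuple $(i,g,x,r,z)$ consisting of

- a *level* $i\in[L]$ and an index $g\in[n_i]$;
- a *position* $x$ from an ordered set of size $U$;
- a *candidate* $r\in[R]$ and a *tag* $z\in[1/\delta]$.

Its weight is $1/n_i$. Its *group* is $(i,g)$, its *slot* is $(i,g,x)$, and its block is $(i,x)$. Blocks are ordered by level, and then by position.

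For every slot and candidate, the stream contains exactly one element, whose tag is uniformly random. The order within a block is fixed. Every block also has a uniformly random *secret* $\sigma(i,x)\in[R]$. All these choices are independent. An element of the universe is *special* if $r=\sigma(i,x)$, and *ordinary* otherwise. The systems below depend on the secrets, but not on which tags appear in the stream. Restricting a $k$-set system to the stream yields a $k$-set system, so it suffices to define them on the universe.

**Quota systems.** A quota system starts from a partition of the positions into parts. A *cell* consists of the elements of one group whose positions lie in one part. Each cell has two pieces of data, which may depend on the secrets of its own level:

- a *local rule*, which is an independence system on the cell containing all singletons;
- a family of *crowded* subsets, which is closed under supersets and does not contain $\varnothing$.

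We require that a set obeying all local rules has at most $2U$ elements in each group. Define
$$D_i=2cU\sum_{l>i}n_l .$$
A set $S$ is independent in the quota system if

1. it obeys the local rule in every cell, and
2. for every level $i$ below the highest level met by $S$, its intersections with the cells of level $i$ are crowded in at most $D_i$ cells.

This is an independence system containing all singletons. Within a cell, we say that $u$ *crowds* $B$ if $B+u$ is crowded and $B$ is not.

**Lemma 4.** *A quota system is a $k$-set system if the following hold for every cell and all subsets $A,B$ of the cell that obey its local rule.*

*(a) If every element of $A\setminus B$ is locally blocked by $B$, then $|A|\le(k-1/c)|B|$.*

*(b) If every element of $A\setminus B$ is locally blocked by $B$ or crowds $B$, then $|A|\le k|B|$.*

*Proof.* Let $B$ be a base of a non-empty set $E$, and let $A\subseteq E$ be independent. Then $B\neq\varnothing$. Let $\ell$ be its highest level, and let subscripts denote restriction to levels.

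Adding an element of level at most $\ell$ to $B$ does not change the highest level. Hence, an element of $A\setminus B$ below level $\ell$ is either locally blocked or crowds the part of $B$ in its cell. Summing (b) over cells gives $|A_{<\ell}|\le k|B_{<\ell}|$. An element of $A\setminus B$ on level $\ell$ must be locally blocked, so (a) gives $|A_\ell|\le(k-1/c)|B_\ell|$.

Suppose that $A$ has an element $u$ above level $\ell$. The only condition that $B+u$ can violate is the quota of level $\ell$. So $B$ is crowded in more than $D_\ell$ cells of this level, and
$$|B_\ell|>D_\ell\ge c\,|A_{>\ell}| .$$
Thus $|A_{>\ell}|\le|B_\ell|/c$ whether or not such a $u$ exists. Adding the three bounds proves the lemma. ∎

Now consider $m$ systems on the universe, some of which are quota systems. A set *crowds a group* if it is crowded in a cell of that group in one of the quota systems. We need four properties, for some number $\Gamma>0$.

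- **(H1)** The set of special elements in the stream is feasible.
- **(H2)** A feasible set has at most one element in each slot.
- **(H3)** A feasible set has at most $\Gamma$ ordinary elements in each group that it does not crowd.
- **(H4)** The oracle answers on subsets of the blocks up to and including $(i,x)$ do not depend on $\sigma(i,x)$.

The next two lemmata bound the special and the ordinary parts of the output.

**Lemma 5.** *Assume (H2) and (H4). If $s\le\delta^2R$ and $e^{-\delta^2R}\le\delta$, then for each slot the output contains a special element of that slot with probability at most $3\delta$.*

*Proof.* Fix a slot $(i,g,x)$, and let $Z_1,\dots,Z_R$ be the tags with which its candidates appear. Condition on the random bits of the algorithm, on all other tags, and on all secrets except $\sigma=\sigma(i,x)$. By (H4), the memory state $\Pi$ at the end of block $(i,x)$ is a function of $Z$ alone. The output is then a function of $\Pi$ and $\sigma$.

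For a reachable state $\pi$ and $r\in[R]$, let $\varphi(\pi,r)$ be the tag of the output element in our slot when $\Pi=\pi$ and $\sigma=r$. There is at most one such element by (H2). If there is none, choose the tag arbitrarily. Output elements must have appeared in the stream, so the event in the lemma implies $\varphi(\Pi,\sigma)=Z_\sigma$.

For fixed $\pi$, the number of indices $r$ with $\varphi(\pi,r)=Z_r$ is binomial with mean $\delta R$. By Hoeffding's inequality, it exceeds $2\delta R$ with probability at most $e^{-2\delta^2R}$. Take a union bound over the at most $2^s$ states. Since $\sigma$ is uniform and independent of $Z$,
$$\Pr[\varphi(\Pi,\sigma)=Z_\sigma]\le2\delta+2^se^{-2\delta^2R}\le3\delta .\qquad∎$$

**Lemma 6.** *Assume (H2), (H3) and $\Lambda\ge4cmU^2/\delta$. The ordinary elements of a feasible set weigh at most $U+L(\Gamma+\delta)$.*

*Proof.* By (H2), each group contributes at most $U$ elements. So the highest level of the set contributes weight at most $U$. On a lower level $i$, the set crowds at most $mD_i$ groups. Since $\sum_{l>i}n_l\le2n_i/\Lambda$, the ordinary elements of that level weigh at most
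$$\frac{\Gamma n_i+mD_iU}{n_i}\le\Gamma+\frac{4cmU^2}{\Lambda}\le\Gamma+\delta .\qquad∎$$

**Theorem 7.** *Fix $m,U,c$ and $\Gamma$. Suppose that for all values of the other parameters and of the secrets, a class of constraints contains systems satisfying (H1)–(H4). Then every ratio $\alpha<U/\Gamma$ is hard for this class and the oracles in (H4).*

*Proof.* By (H1), $\mathrm{OPT}\ge LU$. Under the assumptions of Lemmata 5 and 6, the expected weight of the output is at most
$$U+L(\Gamma+\delta+3\delta U).$$
Choose $\delta$ small and $L$ large enough to make this less than $LU/\alpha$, and then fix $\Lambda$ as in Lemma 6. For every large $R$, an algorithm with ratio $\alpha$ must have $s>\delta^2R$. The stream has length $n=RU\sum_in_i$. By (H2), feasible sets have size at most $U\sum_in_i$, which does not depend on $R$. ∎

## 4 Lower Bounds for Separate and Common Oracles

In our first two constructions, any two ordinary elements of a group crowd a cell of some system. The following lemma distributes the pairs among the systems.

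**Lemma 8.** *Given integers $\lambda_1,\dots,\lambda_m\ge2$, there are a set $X$ with $|X|>\frac18\sum_j\lambda_j$ and $m$ partitions of $X$ with the following properties. The parts of the $j$-th partition have size at most $\lambda_j$, and every two members of $X$ share a part in some partition.*

*Proof.* Let $v_j$ be the largest power of two not exceeding $\lambda_j/2$, and reorder so that $v_1\ge\dots\ge v_m$. Let $N$ be the largest power of two not exceeding $\sum_jv_j$. Then $N>\frac18\sum_j\lambda_j$. Take $X=\{0,\dots,N-1\}$, viewed as a group under bitwise exclusive or, denoted $\oplus$.

Put $t_j=\sum_{l<j}v_l$, and let $V_j$ be the subgroup $\{0,\dots,v_j-1\}$. Since $v_j$ divides both $t_j$ and $N$, the sets
$$t_j\oplus V_j=\{t_j,\dots,t_j+v_j-1\}\qquad(t_j<N)$$
partition $X$. For these $j$, partition $X$ into the cosets of the subgroup $V_j\cup(t_j\oplus V_j)$, which has size at most $2v_j\le\lambda_j$. For the other $j$, use singletons. For all $x,y\in X$, the element $x\oplus y$ lies in one of these subgroups, so $x$ and $y$ share a coset. ∎

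### 4.1 Separate Oracles

With separate oracles, every system must hide the secrets by itself. We arrange this by letting the distinction between special and ordinary elements matter only to elements at later positions.

**Theorem 9.** *For all integers $k_1,\dots,k_m\ge2$, the ratio $Q/18$ is hard for intersections of a $k_1$-set system, …, and a $k_m$-set system, even with separate oracles.*

*Proof.* Set $\kappa_j=\max\{k_j-1,2\}$ and $\lambda_j=(k_j-1)\kappa_j$. Then $\lambda_j\ge\frac49k_j^2$. Take the positions and their partitions from Lemma 8, so that $U>Q/18$. Set $c=1$.

Let $\mathcal M_j$ be the quota system on the $j$-th partition in which a set is crowded if it has at least two ordinary elements. Its local rule has two requirements:

- the set has at most one element at each position;
- for each element of the set, fewer than $\kappa_j$ ordinary elements of the set lie at smaller positions of the cell.

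A set obeying this rule has at most $\lambda_j$ elements, of which at most $\kappa_j$ are ordinary.

We verify the conditions of Lemma 4. Suppose first that $B$ locally blocks an element of $A$ whose position is not occupied by $B$. The second requirement is then the one violated, so $|B|\ge\kappa_j$. Hence $|A|\le\lambda_j\le(k_j-1)|B|$, which gives both (a) and (b).

Otherwise, every element of $A$ that is in $B$ or is locally blocked by $B$ lies at a position occupied by $B$. There are at most $|B|$ such elements. This proves (a), and it proves (b) unless some element of $A$ crowds $B$. In that case $|B|\ge1$, and all the crowding elements are ordinary. For $k_j=2$ we have $|A|\le\lambda_j=2\le2|B|$. For $k_j\ge3$ we have $|A|\le|B|+k_j-1\le k_j|B|$. Thus $\mathcal M_j$ is a $k_j$-set system.

Properties (H1) and (H2) are immediate. Property (H3) holds with $\Gamma=1$, because any two positions share a part in some partition.

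For (H4), consider a query contained in the blocks up to $(i,x)$. The quota of level $i$ is not in force. On level $i$, the query has no element at a position larger than $x$. So the local rules do not depend on which elements at position $x$ are ordinary. This holds for each $\mathcal M_j$ separately, and Theorem 7 completes the proof. ∎

### 4.2 A Common Oracle

With a common oracle, one set of systems can hide the secrets on behalf of all the others. The losses caused by the two sets then multiply.

Let the positions be the pairs $(a,t)$, where $a$ is one of $q$ *types* and $t\in[T]$ is a *phase*. Order them by phase, with ties broken arbitrarily. Thus $U=qT$. For $t\in[T]$, define a partition matroid $\mathcal F_t$ as follows:

> In each group and for each type, a set may contain at most one element that either has phase $t$, or is ordinary and has phase smaller than $t$.

These are the matroids of [11, Section 3.1], repeated for every group and type.

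We call a quota system *simple* if it has the following three properties:

- its parts are unions of whole types;
- its local rule allows at most one ordinary element of each type and at most one special element at each position;
- whether a set is crowded depends only on its ordinary elements.

This local rule is a partition matroid with unit capacities, and it allows at most $q+qT\le2U$ elements per group. Consequently,
$$\text{at most $|B|$ elements of $A$ are in $B$ or are locally blocked by $B$.}\tag{1}$$
In particular, condition (a) of Lemma 4 holds whenever $k\ge1+1/c$.

**Lemma 10.** *The intersection of $\mathcal F_1,\dots,\mathcal F_T$ with any number of simple quota systems satisfies (H1), (H2), and (H4) for the common oracle. A feasible set has at most one ordinary element of each type in each group.*

*Proof.* Property (H1) is immediate. The matroid $\mathcal F_t$ allows at most one element in each slot of phase $t$, which gives (H2). The matroid $\mathcal F_T$ gives the last claim. Hence the matroids imply all local rules, and a set is feasible exactly when it satisfies the matroids and the quotas.

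Consider a query $S$ contained in the blocks up to $(i,x)$, where $x=(a,t)$. Only quotas of levels below $i$ can be in force. So $\sigma(i,x)$ can matter only through the constraints of $\mathcal F_{t'}$, for $t'>t$, on type $a$ in the groups of level $i$. On this level, $S$ has no element of phase greater than $t$. Each of these constraints therefore says that $S$ has at most one ordinary element of type $a$ in the group. This is already implied by $\mathcal F_t$, so these constraints can be dropped without changing the answer. ∎

**Lemma 11.** *Let $k_1,\dots,k_m$ be positive integers. Split $[m]$ into non-empty sets $J_1$ and $J_2$, with $k_j\ge2$ for $j\in J_1$, and let $K_1$ and $K_2$ be the sums of the $k_j$ over these sets. Then the ratio $K_1K_2/8$ is hard with a common oracle.*

*Proof.* Take the types and their partitions from Lemma 8, with $\lambda_j=k_j$ for $j\in J_1$. Then $q>K_1/8$. Set $T=K_2$ and $c=1$. Distribute $\mathcal F_1,\dots,\mathcal F_T$ among the indices in $J_2$, so that each such $\mathcal M_j$ is an intersection of $k_j$ matroids, and hence a $k_j$-set system.

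For $j\in J_1$, let $\mathcal M_j$ be the simple quota system on the $j$-th partition in which a set is crowded if it has at least two ordinary elements. We check condition (b). If no element of $A$ crowds $B$, it follows from (1). Otherwise $B$ has an ordinary element, while $A$ has at most $k_j$ ordinary elements. A special element never crowds $B$, so every special element of $A$ shares its position with a special element of $B$. Together these facts give $|A|\le k_j|B|$.

In a feasible set, two ordinary elements of a group have distinct types, and these types share a part in some partition. So (H3) holds with $\Gamma=1$. Since $U=qT>K_1K_2/8$, the lemma follows from Lemma 10 and Theorem 7. ∎

**Theorem 12.** *For all integers $k_1,\dots,k_m\ge2$, the ratio $K^2/72$ is hard for intersections of a $k_1$-set system, …, and a $k_m$-set system with a common oracle.*

*Proof.* If some $k_j$ is at least $K/2$, then $Q/18\ge K^2/72$, and Theorem 9 applies. Otherwise, add indices to $J_1$ until $K_1\ge K/4$. Then $K_1<3K/4$, so $K_1K_2/8\ge3K^2/128>K^2/72$, and Lemma 11 applies. ∎

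### 4.3 Systems Close to Matroids

A $(1+\varepsilon)$-set system with small $\varepsilon$ cannot tolerate many disjoint conflicting pairs, so we need a different notion of crowding. We split the types into $d$ classes, and call a set crowded when it is well represented in *every* class. A set on the verge of being crowded is large, and yet it excludes only one class.

**Theorem 13.** *There is an absolute constant $c_0>0$ such that, for all $m\ge2$ and $\varepsilon\in(0,1]$, the ratio $c_0(m+\varepsilon m^2/\log m)$ is hard for intersections of $m$ many $(1+\varepsilon)$-set systems with a common oracle.*

*Proof.* Taking $q=1$, $T=m$ and no quota systems shows that every ratio below $m$ is hard, as is known from [11]. It remains to obtain the term $\varepsilon m^2/\log m$, and we may assume that $m$ exceeds a large absolute constant. Set
$$T=\lfloor m/2\rfloor,\qquad m'=m-T,\qquad d=\Big\lfloor\frac{m'}{8\ln m'}\Big\rfloor,\qquad c=\lceil1/\varepsilon\rceil .$$
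The types are the vectors $a\in[d]^{m'}$, so $q=d^{m'}$. Let $\theta=cq/d^2$, which is an integer.

Our systems are the $T$ matroids $\mathcal F_t$ and $m'$ simple quota systems. Each quota system has a single part, so its cells are whole groups. In the $j$-th one, a set is crowded if, for every $y\in[d]$, it has more than $\theta$ ordinary elements whose type satisfies $a_j=y$.

We check condition (b) with $k=1+1/c\le1+\varepsilon$. By (1), we may assume that some element crowds $B$. Then $B$ has exactly $\theta$ ordinary elements with $a_j=y$ for one value $y$, and more than $\theta$ for every other value. Hence $|B|\ge d\theta=cq/d$. All elements that crowd $B$ are ordinary and have $a_j=y$, so $A$ contains at most $q/d$ of them. With (1), this gives
$$|A|\le|B|+q/d\le(1+1/c)|B| .$$

Next we prove (H3). Consider a feasible set and a group that it does not crowd. Let $W$ be the set of types of its ordinary elements in this group. By Lemma 10, there are exactly $|W|$ such elements. For every $j\in[m']$ there is a value $y_j$ such that at most $\theta$ members of $W$ have $a_j=y_j$. Let $\nu(a)=|\{j\mid a_j=y_j\}|$. Then
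$$\sum_{a\in W}\nu(a)\le m'\theta .$$
So at most $2d\theta=2cq/d$ members of $W$ have $\nu(a)\ge m'/(2d)$.

For a uniformly random type, $\nu(a)$ is binomial with mean $m'/d\ge8\ln m'$. By the Chernoff bound, the fraction of types with $\nu(a)<m'/(2d)$ is at most $e^{-m'/(8d)}\le1/m'\le1/d$. Therefore $|W|\le3cq/d$.

Lemma 10 and Theorem 7 now apply with $\Gamma=3cq/d$, and
$$\frac U\Gamma=\frac{Td}{3c}=\Omega\Big(\frac{\varepsilon m^2}{\log m}\Big).\qquad∎$$

## 5 Streaming Algorithms Matching the Lower Bounds

In this section the $k_j\ge1$ may be real. We drop every element that is infeasible on its own, and let $M$ be the largest value $f(\{u\})$ of a remaining element. As in [14], we first assume that a number $\tau\in[M,2M]$ is given. Appendix A removes this assumption.

### 5.1 Separate Oracles

For each system $\mathcal M_j$, Algorithm 1 keeps a stack of independent sets $C_j(y)$, indexed by real heights $y>0$. An accepted element of weight $w$ is inserted at the lowest heights where it fits, on a set of heights of total length $w$. The height it reaches measures how much it can later obstruct other elements in that system.

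> **Algorithm 1**
>
> Start with $A=\varnothing$ and $C_j(y)=\varnothing$ for all $j$ and $y$. For each arriving element $u$:
>
> 1. Set $w(u)=f(u\mid A)$. If $w(u)\le\tau/(4\rho)$, discard $u$.
> 2. Let $b_j(u)$ be the total length of $\{y\mid C_j(y)\text{ blocks }u\text{ in }\mathcal M_j\}$. If $\sum_jk_jb_j(u)>Kw(u)$, discard $u$.
> 3. If $u$ was not discarded, add it to $A$. For each $j$, let $h_j(u)$ be the least $h$ for which $\{y\le h\mid C_j(y)+u\in\mathcal I_j\}$ has length $w(u)$. Add $u$ to $C_j(y)$ for every $y$ in this set.
>
> When the stream ends:
>
> 4. Form $P$ by keeping each element of $A$ independently with probability $p=1/(4K)$.
> 5. For each $j$, run the unweighted greedy algorithm for $\mathcal M_j$ on $P$ in non-increasing order of $h_j$, with ties broken by arrival time. Call the result $G_j$.
> 6. Return $A$ and $S=\bigcap_jG_j$.

The stacks need not be stored. The set $C_j(y)$ is the result of the unweighted greedy algorithm on $\{v\in A\mid h_j(v)\ge y\}$ in arrival order. It is constant between consecutive values of $h_j$, and empty above the largest one. So it suffices to store $m+1$ numbers with each element of $A$, and steps 2 and 3 take $O(m|A|^2+m)$ queries.

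We use two direct consequences of the algorithm. First, for every $A'\subseteq A$ and every $j$,
$$w(A')=\int_0^\infty|A'\cap C_j(y)|\,dy .\tag{2}$$
Second, $h_j(u)\le w(u)+b_j(u)$, so the test in step 2 implies
$$\sum_jk_jh_j(u)\le2Kw(u)\qquad\text{for all }u\in A.\tag{3}$$

We begin by showing that the final steps retain a $1/(8K)$ fraction of the stored weight. The order of step 5 is essential here.

**Lemma 14.** *If steps 4–6 are applied to any set $A'\subseteq A$, the resulting set $S$ is feasible and $\mathbb E[w(S)]\ge w(A')/(8K)$.*

*Proof.* Feasibility is clear. Fix $j$, and scan all of $A'$ in the order of step 5. Let $X_j$ consist of the elements that are blocked by the part of $G_j$ built before they are reached. The events $u\in X_j$ and $u\in P$ are independent, and $P\setminus G_j=P\cap X_j$. Hence $\mathbb E[w(P\setminus G_j)]=p\,\mathbb E[w(X_j)]$.

An element $u\in X_j\cap C_j(y)$ has $h_j(u)\ge y$, and so does every element scanned before it. Thus $u$ is blocked by $\{v\in G_j\mid h_j(v)\ge y\}$. As $C_j(y)$ is independent, Observation 1 gives
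$$|X_j\cap C_j(y)|\le k_j\,|\{v\in G_j\mid h_j(v)\ge y\}| .$$
Integrating over $y$ and using (2), we get $w(X_j)\le k_j\sum_{v\in P}h_j(v)$. Therefore, by (3),
$$\mathbb E[w(S)]\ \ge\ p\,w(A')-p^2\sum_{v\in A'}\sum_jk_jh_j(v)\ \ge\ p(1-2Kp)\,w(A')=\frac{w(A')}{8K}.\qquad∎$$

The same lemma bounds the space.

**Lemma 15.** *Algorithm 1 stores $O(K\rho\log(2\rho))$ elements.*

*Proof.* Stored weights lie in $(\tau/(4\rho),\tau]$, which is covered by $O(\log(2\rho))$ intervals $(\eta,2\eta]$. Let $A'$ be the set of stored elements with weights in one such interval. By Lemma 14, it has a feasible subset of weight at least $\eta|A'|/(8K)$. This weight is at most $2\eta\rho$, so $|A'|\le16K\rho$. ∎

It remains to show that the discarded elements are worth little.

**Lemma 16.** *Algorithm 1 is a $(16Q,\tau/4)$-approximation.*

*Proof.* Let $O$ be feasible. Its elements discarded in step 1 have total weight at most $\tau/4$. Let $O'$ be the set of its elements discarded in step 2. The sets $C_j(y)$ only grow, so an element blocked on arrival is also blocked at the end. By Observation 1 and (2),
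$$\sum_{u\in O'}b_j(u)\le\int_0^\infty k_j|C_j(y)|\,dy=k_jw(A).$$
Multiplying by $k_j$ and summing over $j$ gives $Kw(O')\le Qw(A)$.

We have $f(A)=f(\varnothing)+w(A)$. By submodularity, $f(u\mid A)\le w(u)$ for $u\in O\setminus A$, and $f(S)\ge f(\varnothing)+w(S)$. Lemma 14 now yields
$$f(A\cup O)\le f(\varnothing)+\Big(1+\frac QK\Big)w(A)+\frac\tau4\le8(K+Q)\,\mathbb E[f(S)]+\frac\tau4 .$$
The lemma follows since $K\le Q$. ∎

**Theorem 17.** *Given the $k_j\ge 1$, a bound $\rho$ and separate oracles, there is a randomized polynomial-time single-pass $O(Q)$-approximation for maximizing a non-negative submodular function over the intersection. It stores $O(K\rho\log^2(2\rho))$ elements, with $O(m)$ numbers for each. With a common oracle, the same holds with ratio $O(K^2)$.*

*Proof.* We have $\tau/4\le\mathrm{OPT}/2$. So Lemma 16 and Theorem 3 give expected value at least $\mathrm{OPT}/(64Q+6\beta)$, and $\beta=O(K)=O(Q)$. The space bound follows from Lemma 15 and Appendix A. With a common oracle, apply this result to the intersection as a single $K$-set system. ∎

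### 5.2 A Common Oracle for Systems Close to Matroids

To match Theorem 13, we sharpen the analysis of the algorithm in [14, Section 4]. That algorithm uses only the common oracle, and we run it with $k=\lceil K\rceil$.

It builds disjoint feasible sets $E_0,\dots,E_{\lfloor\log_2(4\rho)\rfloor}$ with union $E$. Let $w(u)$ be the marginal value of $u\in E$ with respect to the elements of $E$ that arrived before it. The algorithm ensures $\tau2^{-i-1}<w(u)\le\tau2^{-i}$ for $u\in E_i$. It is proved in [14, Section 4] that every feasible $O$ satisfies
$$f(E\cup O)\le f(\varnothing)+(2k+1)\,w(E)+\tau/4 .\tag{4}$$
Let $h=\lceil\log_2(2k+1)\rceil$. For each residue $a$ modulo $h$, the algorithm forms a set $S_a$ by running the unweighted greedy algorithm on $E_a,E_{a+h},\dots$ in this order. It returns the best of these sets.

**Theorem 18.** *Let $\Delta=\sum_j(k_j-1)$. Given $K$, a bound $\rho$ and a common oracle, there is a single-pass $O(K(1+\Delta)\log(2K))$-approximation for non-negative submodular objectives that stores $\rho\cdot\mathrm{polylog}(2K\rho)$ elements. For $m\ge2$ many $(1+\varepsilon)$-set systems with $\varepsilon\le1$, its ratio is $O((m+\varepsilon m^2)\log m)$.*

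*Proof.* Fix $a$. For $i\equiv a\pmod h$, let $H_i$ be the part of $S_a$ chosen before $E_i$ is scanned, and let $Y_i=S_a\cap E_i$. Every element of $E_i\setminus Y_i$ is blocked by $H_i\cup Y_i$ in some system. By Observation 1, at most $k_j|H_i|+(k_j-1)|Y_i|$ of them are blocked in $\mathcal M_j$. Hence
$$|E_i|\le(1+\Delta)|Y_i|+K|H_i| .$$
With all sums taken over $i\equiv a\pmod h$, we also have
$$\sum_i2^{-i}|H_i|\le\frac1{2^h-1}\sum_i2^{-i}|Y_i|\le\frac1{2K}\sum_i2^{-i}|Y_i| .$$
It follows that $\sum_i2^{-i}|E_i|\le(2+\Delta)\sum_i2^{-i}|Y_i|$, and so $\sum_iw(E_i)\le2(2+\Delta)\,w(S_a)$.

Sum this over the $h$ residues, and use $f(S_a)\ge f(\varnothing)+w(S_a)$. Together with (4), this shows that the algorithm is a $(2h(2+\Delta)(2k+1),\tau/4)$-approximation with $A=E$. It stores $O(\log(2K\rho))$ feasible sets. Theorem 3 and Appendix A complete the proof. ∎

## 6 Conclusion

For integer parameters $k_j\ge2$, we have determined the single-pass ratio of an intersection of set systems up to constant factors. It is the sum of the squares of the parameters with separate oracles, and the square of their sum with a common oracle. The cross terms created by the merging step of [14] are therefore unavoidable exactly in the second model. They appear even when only one system is not a matroid. For a $k$-set system with integer $k\ge2$ intersected with $m$ matroids, Lemma 11 makes the ratio $km/8$ hard with a common oracle, while Theorem 17 gives $O(k^2+m)$ with separate oracles.

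We leave open the logarithmic gap between Theorems 13 and 18, and the corresponding questions for intersections of $k_j$-extendible systems.

## A Running the Algorithms without $\tau$

We use the guessing technique of [2]. Let $M'$ be the largest value $f(\{u\})$ seen so far, including the current element. While $M'>0$, maintain one run of the algorithm for every power of two $\tau\in[M',8\rho M']$. A run includes the four copies of Theorem 3. Delete a run when its $\tau$ leaves this range. At the end, return the best of $\varnothing$ and the outputs of the surviving runs.

There are $O(\log(2\rho))$ runs at any time. Each has $\tau\ge M'$, which is all that the space bounds require.

Both algorithms of Section 5 discard every element with $f(\{u\})\le\tau/(8\rho)$ without changing their state. A run that starts late has skipped only such elements, so it behaves as if it had read the entire stream. If $M>0$, a run with $\tau\in[M,2M]$ survives to the end, and its guarantee applies. If $M=0$, submodularity and non-negativity give $f(S)=0$ for every non-empty feasible $S$, so $\varnothing$ is optimal.
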